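\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Agt}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}_{\mathcal{G}}^{G}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Allow}{\mathsf{Allow}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\payoff}{\mathsf{payoff}}
\newcommand{\mes}{\mathsf{mes}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\id}{\mathsf{id}}

\title{Nash equilibria in games over graphs with communication:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pure Nash equilibria in deterministic concurrent games on graphs. The visited vertices are public and determine the payoffs, while actions and broadcast messages are observed only along a fixed communication graph. Bouyer and Thomasset characterized these equilibria by winning strategies in a two-player epistemic game. Their proof first brings the communication of an equilibrium into a normal form. We prove the same theorem without that stage, using one short induction in each direction. The normal form then follows as a corollary.
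\end{abstract}

\section{Introduction}

In a concurrent game on a graph, several players repeatedly choose actions at the same time, and their joint choice moves a token to a new vertex. Each player has her own payoff for the resulting infinite path. A Nash equilibrium~\cite{Nash} is a profile of strategies from which nobody gains by departing alone. Such a profile has to punish departures, and what it can do depends on what the players know about the player responsible.

A common way to compute equilibria is to record this knowledge in a game between two players. Eve proposes moves, and Adam either accepts them or plays the part of a deviator. The suspect game of Bouyer, Brenguier, Markey and Ummels~\cite{BBMU} does so for hidden actions, Brenguier's deviator game~\cite{Bre} for visible actions, and Bouyer's epistemic game~\cite{Bou} for public signals. The last of these builds on the epistemic unfolding of Berwanger, Kaiser and Puchala~\cite{BKP}. The related problem of identifying a deviator is studied in~\cite{BR}.

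Inspired by the repeated games of Renault and Tomala~\cite{RT}, Bouyer and Thomasset~\cite{BT} let each player observe the actions and messages of her neighbours in a directed graph. The visited vertices are public, payoffs depend only on them, and strategies are pure. Their main theorem says that an equilibrium with payoff $p$ exists exactly when Eve wins a certain epistemic game for $p$. The only earlier proof we know of is theirs. It transforms the profile three times, to restrict the deviations, to treat equivalent deviations alike, and to reach a \emph{normed} profile, in which messages merely spread the deviator's name. It then translates between normed profiles and strategies of Eve. Altogether it takes nine lemmas.

We show that the three transformations can be left out.
\begin{itemize}
\item An arbitrary profile gives a strategy for Eve. She simulates one history per suspect, with whatever messages the profile happens to send.
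\item A strategy for Eve gives a profile that copes with arbitrary deviations. Each player keeps the first name she learns and never revises it.
\item Composing the two translations shows that every equilibrium payoff is the payoff of a normed equilibrium.
\end{itemize}
As in~\cite{BT}, the communication graph and the payoff functions on vertex sequences are arbitrary. Our proofs use no result from the literature.

The model, the epistemic game and the mechanism for spreading a name are due to~\cite{BT}. So are several ingredients of our argument: ignoring the deviator's messages and her invisible deviations, representing each suspect by one history, and the fact that information crosses one edge per round. A proof by two direct translations is the pattern of~\cite{BBMU,Bou}. Our contribution is a pair of invariants that make this pattern work in the presence of messages, with no prior normalization.

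Section~\ref{sec:defs} gives the model. Section~\ref{sec:epi} describes the epistemic game and states the main theorem. Section~\ref{sec:normed} deals with normed profiles. The proofs are given in full in the appendix.

\section{Definitions}\label{sec:defs}

\subsection{Concurrent games and communication graphs}

\begin{definition}
A \emph{concurrent game} $\calG$ has finite nonempty sets $V$ of vertices, $\Agt$ of players and $\Act$ of actions, and an initial vertex $v_0$. It specifies nonempty sets $\Allow(v,a)\subseteq\Act$ of actions allowed to player $a$ at $v$, a transition function $\Tab\colon V\times\Act^\Agt\to V$, and functions $\payoff_a\colon V^\omega\to\mathbb{R}\cup\{\pm\infty\}$ for $a\in\Agt$.
\end{definition}

A \emph{move} is an element $m$ of $\Act^\Agt$. It is allowed at $v$ if $m(a)\in\Allow(v,a)$ for all $a$. Replacing $m(d)$ by $\delta$ gives the move $m[d/\delta]$. In each \emph{round}, every player chooses an allowed action and a message in $\{0,1\}^*$. A \emph{history} is thus a sequence
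\[
v_0\,(m_0,\mes_0)\,v_1\cdots(m_{n-1},\mes_{n-1})\,v_n
\]
with $m_i$ allowed at $v_i$, $\mes_i\in(\{0,1\}^*)^\Agt$ and $v_{i+1}=\Tab(v_i,m_i)$. A \emph{play} is an infinite sequence of this kind, and its payoff is that of its vertex sequence. We write $\epsilon$ for the empty message, and we fix distinct nonempty messages $\id_d$ for $d\in\Agt$.

A \emph{communication graph} is a directed graph $G=(\Agt,E)$, with directed distance $\dist_G$. We write $b\to a$, and call $b$ a \emph{neighbour} of $a$, if $(b,a)\in E$ or $b=a$. For $I\subseteq\Agt$, put
\[
N(I)=\{a\in\Agt\mid b\to a\text{ for some }b\in I\},
\]
so that $I\subseteq N(I)$. The \emph{view} of $a$ in a history consists of all its vertices, together with the actions and messages of her neighbours. We write $h\sim_a h'$ when $a$ has the same view in $h$ and $h'$.

A \emph{strategy} $\sigma_a$ maps each history to an allowed action and a message, and satisfies $\sigma_a(h)=\sigma_a(h')$ whenever $h\sim_a h'$. (These are the $G$-compatible strategies of~\cite{BT}.) A \emph{profile} $\sigma$ has one strategy per player. Its \emph{main outcome} is the play in which everybody follows $\sigma$, and the payoff of $\sigma$ is the payoff vector of that play.

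\subsection{Deviations and equilibria}

A \emph{$d$-play} of $\sigma$ is a play in which every player $a\ne d$ follows $\sigma_a$. These are exactly the plays that $d$ can obtain by changing her strategy alone, since she can reproduce her part of such a play by counting rounds.

\begin{definition}
A profile $\sigma$ with payoff $p$ is a \emph{Nash equilibrium} if, for every player $d$, no $d$-play of $\sigma$ pays $d$ more than $p_d$.
\end{definition}

A $d$-play is \emph{immediately visible and honest} if the first round in which it differs from the main outcome leads to a different vertex, and $d$ sends $\id_d$ in that round and in all later ones. This notion is needed only for Section~\ref{sec:normed}.

\section{The epistemic game abstraction}\label{sec:epi}

We fix a concurrent game $\calG$ and a communication graph $G$.

\subsection{Description of the epistemic game}

We recall the game $\calE$ of~\cite[Section~4.1]{BT}. Eve's states are pairs $(v,X)$, where $v\in V$ and $X$ is a set of triples $(d,I_d^X,K_d^X)$, one for each $d$ in a set $\dev(X)\subseteq\Agt$ of suspects. The set $I_d^X\subseteq\Agt$ lists the players who are informed if $d$ is the deviator, and $K_d^X(a)\subseteq\Agt$ lists the players whom $a$ then suspects. The initial state is $(v_0,\emptyset)$.

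To cover the cases $X=\emptyset$ and $X\neq\emptyset$ by the same formulas, we put
\[
D(X)=\dev(X)\ \text{ for }X\ne\emptyset,\qquad
D(\emptyset)=\Agt,\qquad I_d^\emptyset=\{d\},\qquad K_d^\emptyset(a)=\Agt .
\]
At $(v,X)$, Eve chooses a map $f$ from $D(X)$ to the moves allowed at $v$, subject to the following constraint.
\begin{itemize}
\item If $X=\emptyset$, then $f$ is constant, and we identify it with its value $m$.
\item If $X\ne\emptyset$, then $f(d)(a)=f(e)(a)$ whenever $a\notin I_d^X\cup I_e^X$ and $K_d^X(a)=K_e^X(a)$.
\end{itemize}
The game moves to Adam's state $((v,X),f)$. He chooses a vertex $v'$ for which the set
\[
D'=\{d\in D(X)\mid \Tab(v,f(d)[d/\delta])=v'\text{ for some }\delta\in\Allow(v,d)\}
\]
is nonempty. If $X=\emptyset$ and $v'=\Tab(v,m)$, then Adam \emph{complies}, and the next state is $(v',\emptyset)$. In every other case it is $(v',X')$, where
\[
\dev(X')=D'\qquad\text{and}\qquad I_d^{X'}=N(I_d^X)\quad\text{for }d\in D'.
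\]
Finally, $K_d^{X'}(a)=\{d\}$ for $a\in I_d^{X'}$, and for $a\notin I_d^{X'}$,
\begin{equation}\label{eq:K}
K_d^{X'}(a)=\Bigl\{b\in K_d^X(a)\cap D'\Bigm|\dist_G(b,a)>1+\max_{c\in I_b^X}\dist_G(b,c)\Bigr\}.
\end{equation}

The \emph{branching round} of a play, if there is one, is the round in which $X$ becomes nonempty. From then on $X$ stays nonempty and $N(\{d\})\subseteq I_d^X$ for every suspect $d$. Throughout a play, $D(X)$ can only shrink, and $d\in I_d^X$ for all $d\in D(X)$.

\paragraph{Winning condition.}
A strategy $\zeta$ for Eve chooses her action after each history of $\calE$ consistent with it. Its \emph{main outcome} is the one in which Adam always complies. For any other outcome $R$, let $\dev(R)$ be the eventual value of $\dev(X)$ along $R$. The payoff of an outcome is that of its vertex sequence. The strategy is \emph{winning for $p$} if its main outcome has payoff $p$, and every other outcome $R$ pays each $d\in\dev(R)$ at most $p_d$.

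\begin{remark}
In~\cite{BT} the deviator's action is written $\delta\in\Act$. We read this as an allowed action, since otherwise Adam could use deviations that are unavailable in $\calG$.
\end{remark}

\subsection{An example}

Take four players and the two edges $1\to3$ and $3\to4$. Suppose that, in the branching round, Adam picks a vertex that only player $1$ or player $2$ could have caused. Then $I_1^X=\{1,3\}$ and $I_2^X=\{2\}$, and the only constraint on Eve is $f(1)(4)=f(2)(4)$. If both suspects survive the next round, the sets become $\{1,3,4\}$ and $\{2\}$, and the constraint disappears. By then player $4$ has either received a name from player $3$ or learned from her silence.

Player $1$ might deviate and then broadcast $\id_2$. The only other player who hears this is player $3$, who saw the deviation and can disregard the message. The same holds in every graph: whoever can hear the deviator already knows who she is.

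\subsection{Correctness of the construction}

The sets $K$ have no effect on Eve's choices. This was observed in~\cite[Lemma~5]{BT}, and we include the short proof.

\begin{lemma}\label{lem:K}
At a reachable state $(v,X)$ with $X\ne\emptyset$, the constraint on $f$ is equivalent to
\begin{equation}\label{eq:star}
f(d)(a)=f(e)(a)\quad\text{for all }d,e\in D(X)\text{ and }a\notin I_d^X\cup I_e^X.\tag{$\star$}
\end{equation}
\end{lemma}

The next two propositions do not mention payoffs. For the first, Eve runs the profile once for each suspect. A player outside $I_d^X\cup I_e^X$ has the same view in the runs for $d$ and $e$, whatever the messages mean, and this gives~\eqref{eq:star}.

\begin{proposition}\label{prop:toEve}
For every profile $\sigma$ there is a strategy $\zeta$ for Eve such that:
\begin{itemize}
\item the main outcomes of $\sigma$ and $\zeta$ have the same vertex sequence;
\item for every other outcome $R$ of $\zeta$ and every $d\in\dev(R)$, some immediately visible and honest $d$-play of $\sigma$ has the same vertex sequence as $R$.
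\end{itemize}
\end{proposition}

For the second, every player runs Eve's strategy on the public vertices. She needs only one piece of private information, the first name she learns.

\begin{proposition}\label{prop:fromEve}
For every strategy $\zeta$ for Eve there is a profile $\sigma$ such that:
\begin{itemize}
\item the main outcomes of $\sigma$ and $\zeta$ have the same vertex sequence;
\item every $d$-play of $\sigma$ has the same vertex sequence as an outcome $R$ of $\zeta$ that either is the main outcome or satisfies $d\in\dev(R)$.
\end{itemize}
\end{proposition}

Comparing payoffs gives the main theorem of Bouyer and Thomasset~\cite[Theorem~7]{BT}. Both translations are explicit, so the proof is constructive, as theirs is.

\begin{theorem}\label{thm:main}
For every concurrent game $\calG$, communication graph $G$ and payoff vector $p$, there is a Nash equilibrium with payoff $p$ if and only if Eve has a strategy in $\calE$ that is winning for $p$.
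\end{theorem}

\section{Profiles with a simple communication mechanism}\label{sec:normed}

Following~\cite[Section~3]{BT}, a profile $\sigma$ with main outcome $\rho$ is \emph{normed} if, for all players $a,d$ and every finite prefix $h$ of a $d$-play, the message in $\sigma_a(h)$ obeys these rules.
\begin{itemize}
\item[(N1)] If $h$ follows the vertex sequence of $\rho$, the message is $\epsilon$.
\item[(N2)] If $h$ first leaves that sequence in its last round, and $d\to a$, the message is $\id_d$.
\item[(N3)] If $h$ left that sequence earlier, the message is $\id_d$ when some neighbour of $a$ sent $\id_d$ in the last round, and $\epsilon$ when all her neighbours sent $\epsilon$.
\end{itemize}

\begin{theorem}\label{thm:normed}
For every $\calG$, $G$ and $p$, the following are equivalent.
\begin{enumerate}
\item There is a Nash equilibrium with payoff $p$.
\item There is a normed Nash equilibrium with payoff $p$.
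\item There is a normed profile with payoff $p$ such that, for every $d$, no immediately visible and honest $d$-play pays $d$ more than $p_d$.
\end{enumerate}
\end{theorem}

The equivalence of the first and third items is~\cite[Theorem~4]{BT}, where it is a step towards the main theorem. Here it follows from the same two translations, because the profile built for Proposition~\ref{prop:fromEve} is already normed, apart from some messages that are never sent.

\section{Conclusion}

The characterization rests on two facts. A player can tell two suspects apart only after information from one of them has had time to reach her. Conversely, the deviator's name can travel at exactly that speed, and she cannot corrupt it, because all her listeners saw her deviate. Each fact takes one induction. Since the epistemic game is unchanged, the analysis of its size in~\cite{BT} is unaffected.

\appendix

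\section{Proofs of Section~\ref{sec:epi}}

\subsection{Eve's constraint}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
It suffices to show that $K_d^X(a)=K_e^X(a)$ whenever $d,e\in D(X)$ and $a\notin I_d^X\cup I_e^X$. This holds for $X=\emptyset$. It passes from $X$ to $X'$, because the sets $I$ only grow and the right side of~\eqref{eq:K} depends on $d$ only through $K_d^X(a)$.
\end{proof}

\subsection{From profiles to Eve's strategies}

\begin{proof}[Proof of Proposition~\ref{prop:toEve}]
Let $\rho$ be the main outcome of $\sigma$. We define $\zeta$ round by round. Along with a history $H$ of $\calE$ ending at $(v,X)$, Eve keeps a history $h_d$ of $\calG$ for each $d\in D(X)$, with the following invariant.
\begin{itemize}
\item[(a)] The history $h_d$ has the same vertices as $H$, and all players other than $d$ follow $\sigma$ in it. If $X=\emptyset$, it is a prefix of $\rho$.
\item[(b)] We have $h_d\sim_a h_e$ for all $d,e\in D(X)$ and $a\notin I_d^X\cup I_e^X$.
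\end{itemize}
Initially $h_d=v_0$ for all $d$.

After $H$, Eve lets $f(d)$ be the move that $\sigma$ prescribes after $h_d$. This is a legal action. If $X=\emptyset$, then $f$ is constant by~(a), and otherwise it satisfies~\eqref{eq:star} by~(b).

If Adam complies, Eve extends every $h_d$ by the next round of $\rho$, which preserves the invariant. Otherwise he moves to some $(v',X')$ with $X'\neq\emptyset$. For each $d\in D(X')$, Eve picks an allowed $\delta$ with $\Tab(v,f(d)[d/\delta])=v'$. She extends $h_d$ by the round in which
\[
d\text{ plays }(\delta,\id_d)\qquad\text{and}\qquad\text{each }b\ne d\text{ plays }\sigma_b(h_d).
\]
This round leads to $v'$, so (a) is preserved.

For (b), let $d,e\in D(X')$ and $a\notin N(I_d^X)\cup N(I_e^X)$. Every neighbour $b$ of $a$ lies outside $I_d^X\cup I_e^X$. Hence $b\notin\{d,e\}$ and $h_d\sim_b h_e$, so $b$ plays the same action and message in the two new rounds. Both rounds lead to $v'$, and the case $b=a$ gives $h_d\sim_a h_e$. Thus $a$ has the same view in the two extended histories.

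By (a), the main outcome of $\zeta$ has the vertices of $\rho$. Let $R$ be another outcome and $d\in\dev(R)$. Then $d\in D(X)$ all along $R$, and the successive histories $h_d$ are the prefixes of a $d$-play with the vertices of $R$. This play agrees with $\rho$ before the branching round and reaches a different vertex in that round. From that round on, $d$ sends $\id_d$. So it is immediately visible and honest.
\end{proof}

\subsection{From Eve's strategies to profiles}

\begin{proof}[Proof of Proposition~\ref{prop:fromEve}]
Adam's actions are vertices, so a vertex sequence determines at most one history $H$ consistent with $\zeta$ and ending at a state of Eve. Every player can therefore compute $H$, its last state $(v,X)$, and $f=\zeta(H)$.

Player $a$ also has a register $c_a$, which is initially empty and is written at most once.
\begin{itemize}
\item At the end of the branching round, if she saw a neighbour $d$ play an action other than the one Eve proposed, she sets $c_a=d$.
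\item At the end of a later round, if $c_a$ is empty and a neighbour sent $\id_d$, she sets $c_a=d$.
\end{itemize}
Her strategy $\sigma_a$ plays
\[
\begin{cases}
(m(a),\epsilon)&\text{if $X=\emptyset$, where $m$ is the value of $f$,}\\
(f(d)(a),\id_d)&\text{if $c_a=d$,}\\
(f(e)(a),\epsilon)&\text{if $X\ne\emptyset$ and $c_a$ is empty, for any $e\in D(X)$ with $a\notin I_e^X$.}
\end{cases}
\]
By Lemma~\ref{lem:K}, the choice of $e$ does not matter. To make $\sigma_a$ total, she resolves ties between names by a fixed order, and she plays a fixed allowed action with message $\epsilon$ whenever the instructions cannot be carried out. All this depends only on her view, so $\sigma$ is a profile. If everybody follows it, Eve's moves are played and Adam always complies. Hence the two main outcomes have the same vertices.

Now fix any $d$-play of $\sigma$. We show that every finite prefix satisfies the following invariant.
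\begin{itemize}
\item[(c)] The history $H$ exists, and $d\in D(X)$.
\item[(d)] If $X\ne\emptyset$, then $c_a=d$ for all $a\in I_d^X$, and all other registers are empty.
\end{itemize}
This holds initially. Suppose that it holds now. Then each player $a\ne d$ plays the action $f(d)(a)$; in the third line of her strategy, take $e=d$. If $d$ plays $\delta$, the next vertex is therefore $v'=\Tab(v,f(d)[d/\delta])$. So $v'$ is a legal choice for Adam and $d\in D'$, which gives~(c) for the next state $(v',X')$. For~(d), assume $X'\ne\emptyset$.

\emph{Case $X=\emptyset$.} This is the branching round, so $\delta\ne m(d)$, and $d$ is the only player who departs from $m$. The registers written are exactly those of the players in $N(\{d\})=I_d^{X'}$, and they receive the name $d$.

\emph{Case $X\ne\emptyset$.} The registers of the players in $I_d^X$ keep the name $d$. Let $a\notin I_d^X$. Since $N(\{d\})\subseteq I_d^X$, player $d$ is not a neighbour of $a$, so all neighbours of $a$ follow $\sigma$. Those in $I_d^X$ send $\id_d$, and the others send $\epsilon$. Hence $c_a$ becomes $d$ if $a\in N(I_d^X)=I_d^{X'}$, and stays empty otherwise.

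This proves the invariant. By~(c), the successive histories $H$ form an outcome $R$ of $\zeta$ with the same vertices as the $d$-play, and either $R$ is the main outcome or $d\in\dev(R)$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma$ be a Nash equilibrium with payoff $p$, and take $\zeta$ from Proposition~\ref{prop:toEve}. Its main outcome has payoff $p$. Any other outcome $R$ pays each $d\in\dev(R)$ as much as some $d$-play of $\sigma$ does, hence at most $p_d$. So $\zeta$ is winning for $p$.

Conversely, let $\zeta$ be winning for $p$, and take $\sigma$ from Proposition~\ref{prop:fromEve}. It has payoff $p$. Every $d$-play has the payoff of the main outcome of $\zeta$ or of an outcome $R$ with $d\in\dev(R)$, so it pays $d$ at most $p_d$. Thus $\sigma$ is a Nash equilibrium.
\end{proof}

\section{Proof of Section~\ref{sec:normed}}

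\begin{proof}[Proof of Theorem~\ref{thm:normed}]
The second item implies the other two. Assume the first or the third. Proposition~\ref{prop:toEve} uses only immediately visible and honest plays, so in both cases it gives a strategy $\zeta$ that is winning for $p$. As above, the profile $\sigma$ built from $\zeta$ in Proposition~\ref{prop:fromEve} is a Nash equilibrium with payoff $p$.

Consider a prefix of a $d$-play of $\sigma$. It follows the vertices of the main outcome exactly when $X=\emptyset$, which gives~(N1). Invariant~(d) just after the branching round gives~(N2). For~(N3), let $a\ne d$. If $c_a$ was already written before the last round, then $a$ sent $\id_d$ in that round, is her own neighbour, and sends it again. Otherwise, by the second case in the proof of~(d), she now sends $\id_d$ if a neighbour just did, and $\epsilon$ if not.

Rule (N3) also constrains $\sigma_d$ itself, although $d$ is not following it. To meet this case we make one change. When $c_a=a$ and the branching round is not the last one played, let $a$ send $\id_a$ if some neighbour just sent $\id_a$, and $\epsilon$ otherwise. By~(d), on a $d$-play this affects only the strategy of $d$, and on the main outcome it affects nobody. So the main outcome and all $d$-plays are unchanged, and the new profile is a normed Nash equilibrium with payoff $p$.
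\end{proof}

\end{document}
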